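# On Double Rank Secant Methods When the Jacobian Is Not Symmetric

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The double rank secant methods were invented for minimization, yet no objective function appears in their formulae. For any system $F:\mathbb R^N\to\mathbb R^N$ one can iterate

$$x_{n+1}=x_n-t_nB_n^{-1}F(x_n) \tag{1}$$

with symmetric matrices which satisfy the secant equation

$$B_{n+1}s_n=y_n,\qquad s_n=x_{n+1}-x_n,\quad y_n=F(x_{n+1})-F(x_n). \tag{2}$$

This may be done deliberately, to retain a symmetric factorization. It is done unwittingly whenever a computed gradient is not quite the gradient of anything.

Dennis (1971) derived a class of such formulae by symmetrizing the single rank methods. He gave Kantorovich theorems for Broyden's method on general systems and for Powell's update on gradients. He also asked whether the Davidon–Fletcher–Powell (DFP) method converges locally with $t_n=1$, and how much care the choice of $t_n$ requires. We take up these questions for general systems, the problems which the formulae could solve before they were symmetrized.

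There is reason to expect little. If $F'(x^*)$ is not symmetric, no symmetric matrix agrees with all the secant equations, and bounded deterioration along arbitrary steps is false (Example 2.3). We nevertheless prove three results.

- **A Kantorovich theorem** (Section 3). Suppose that $B_0$ is positive definite, $F'$ is Lipschitz, and the usual initial quantities, scaled by $B_0$, are at most $cN^{-8}$. Then DFP, the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method and both of their duals converge with $t_n=1$. No symmetry of $F'$ is assumed.
- **A sharp condition for BFGS** (Section 4). Let the numerical range of $F'(x^*)$ lie in the sector $\operatorname{Re}z>0$, $|\arg z|\le\alpha$. Let the line search reduce the component of $F$ along the step by a factor $\eta$. For $N\ge2$, local convergence is guaranteed for every positive definite $B_0$ if and only if $\eta+4\sin^2\alpha<1$. We also find the exact worst rate.
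- **Order greater than one** (Section 5). Let $F'(x^*)$ be any nonsymmetric matrix with positive definite symmetric part. Let $F$ be linear or satisfy a mild condition on $F''(x^*)$. Then, on a nonempty open set of initial data, the four methods with $t_n=1$ converge with an explicit order greater than one. The skew part may be arbitrarily large.

When $F'(x^*)$ is symmetric positive definite, Dennis's question on DFP was answered by Broyden, Dennis and Moré (1973), and for the wider class by Stachurski (1981). Dennis and Walker (1981) allow a Jacobian which lacks the imposed structure, but require the data used in the update to agree asymptotically with a matrix which has it. Zhou and Li (2008) treat monotone systems, but alter the update and add a projection step. Griewank (1991), Jin, Jiang and Mokhtari (2024), and Ding et al. (2026) assume that $F$ is a gradient. Even for gradients, the published bounds for classical BFGS with unit steps have the form $\exp(-cn\log n)$ and give no order above one; see Kumada, Marumo and Takeda (2027).

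## 2. A class of double rank formulae

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $F_n=F(x_n)$. An iteration which reaches a zero is stopped and counted as convergent. The *rate* of an iteration is $\limsup\|F_n\|^{1/n}$.

Dropping the subscript, put

$$r=y-Bs,\qquad \omega=\frac{r^Ts}{y^Ts},\qquad p=r-\omega y,\qquad a=\frac{s^TBs}{y^Ts},\qquad b=\frac{y^TB^{-1}y}{y^Ts}.$$

The symmetric formulae of Broyden (1967) can be written

$$B_+=B+\frac{ry^T+yp^T+\theta pp^T}{y^Ts}. \tag{3}$$

**2.1 Definition.** A method (1), (3) is *regular* if $|\theta|\le3$ whenever $a$ and $b$ are within $0.01$ of $1$.

The two middle rows of Dennis's Table I, in which his vector $d$ is $B^{-1}y$ or $s$, give four regular methods.

TABLE I. Values of $\theta$

| $d$ | direct formula | inverse of its dual |
|---|---|---|
| $B^{-1}y$ | $0$ (DFP) | $b/(1+b-ab)$ (Greenstadt) |
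| $s$ | $-(1+a)/a^2$ | $-1/a$ (BFGS) |

The iteration is invariant under the change of variables

$$x=T\hat x,\qquad \hat F=T^TF,\qquad \hat B=T^TBT. \tag{4}$$

If $t_n=1$, then $r_n=F_{n+1}$, and so *the columns of $B_{n+1}-B_n$ are combinations of $F_n$ and $F_{n+1}$*. Sections 3 and 5 both rest on this fact.

**2.2 Definition.** Let $A=S+K$, with $S$ symmetric positive definite and $K$ skew. The *angle* of $A$ is the number $\alpha\in[0,\pi/2)$ with $\tan\alpha=\|S^{-1/2}KS^{-1/2}\|$.

**2.3 Example.** Let $A=I+\varepsilon J$, where $J$ rotates the plane through $\pi/2$. Apply DFP to $F(x)=Ax$, from a positive definite matrix, along prescribed steps with $y_{n+1}$ parallel to $s_n$. The update multiplies the determinant by $b$. Since $s_n^TB_{n+1}s_n=\|s_n\|^2$, the Cauchy–Schwarz inequality gives

$$\frac{\det B_{n+2}}{\det B_{n+1}}=\frac{s_n^TB_{n+1}^{-1}s_n}{s_n^TA^{-1}s_n}\ge1+\varepsilon^2 .$$

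The matrices are unbounded, however short the steps and however small $\varepsilon\ne0$ may be. A bound on them must therefore use the way in which (1) chooses its steps.

## 3. A general theorem

By (4), a positive definite $B_0$ may be taken to be $I$.

**3.1 Theorem.** *There are absolute constants $c,C>0$ with the following property. Let $F'$ have Lipschitz constant $L$ on the closed ball of radius $4\|F_0\|$ about $x_0$. Let $B_0=I$ and*

$$\|F'(x_0)-I\|+L\|F_0\|\le\delta,\qquad 0<\delta\le cN^{-8}.$$

*Then every regular method with $t_n=1$ is well defined, remains in the ball, and satisfies*

$$\|B_n-I\|\le CN^4\delta,\qquad \|F_{n+1}\|\le CN^4\delta\|F_n\|\le\tfrac12\|F_n\|.$$

*It converges to a zero $x^*$ at a rate at most $8\tan\alpha$, where $\alpha$ is the angle of $F'(x^*)$.*

The idea is that a singular value of the error matrix can become large only by remaining separated from the smaller ones for a long time. We show that the steps are then almost blind to the large singular values, and so cannot increase them.

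*Proof:* The constants in $O(\cdot)$ and the generic constant $C$ are absolute. Put

$$g=C_2N^3\delta,\qquad \Lambda_j=(N+1-j)g,$$

where $C_2$ is a large constant to be chosen later. We then take $c$ so small that $(Ng)^2\le\delta$. Define

$$A_n=\int_0^1F'(x_n+\tau s_n)\,d\tau,\qquad Z_n=I-B_nA_n^{-1},\qquad E_n=I-B_n,$$

$$u_n=y_n/\|y_n\|,\qquad P_n=I-u_nu_n^T,\qquad \rho_n=\|Z_nu_n\|.$$

Since $y_n=A_ns_n$,

$$F_{n+1}=Z_ny_n,\qquad F_n=-(I-Z_n)y_n. \tag{5}$$

We prove by induction that the singular values, in decreasing order, satisfy

$$\sigma_j(Z_n)\le\Lambda_j,\qquad j=1,\dots,N. \tag{6}$$

This holds for $n=0$, since $Z_0=O(\delta)$. Assume it for $n<m$.

*Step 1. One update.* For $n<m$ we have $A_n=I+O(\delta)$, $E_n=Z_n+O(\delta)$ and $|\theta_n|\le3$. By (5), $\|F_{n+1}\|\le2Ng\|F_n\|$.

If $s$ were equal to $y$, formula (3) would read $E_+=PEP-\theta PEuu^TEP$. The last term is $O((Ng)^2)=O(\delta)$, and restoring the true $s$ changes the result by $O(\delta)$. Hence

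$$E_{n+1}=P_nE_nP_n+R_n,\qquad \|R_n\|=O(\delta),\qquad \operatorname{rank}R_n\le4. \tag{7}$$

In particular $\|s_n\|\le2^{1-n}\|F_0\|$ for $n\le m$, so $x_{m+1}$ is in the ball and $Z_m$ is defined. Moreover

$$\sigma_j(Z_{n+1})\le\sigma_j(Z_n)+O(\delta),\qquad \sigma_N(Z_{n+1})=O(\delta). \tag{8}$$

Put $X_n=Z_{n+1}-Z_n$. Since $A_{n+1}-A_n=O(2^{-n}\delta)$, equations (2) and (3) give

$$Z_{n+1}u_n=O(2^{-n}\delta),\qquad X_n=(Z_nu_n)v_n^T+u_nw_n^T+O(2^{-n}\delta), \tag{9}$$

with $v_n=O(1)$ and $w_n=O(\rho_n)$.

From (7), $\|E_{n+1}\|_F^2\le\|E_n\|_F^2-\rho_n^2+O(Ng\delta)$. Thus, over any $l$ consecutive indices below $m$,

$$\sum\rho_n^2=O(N^3g^2+lNg\delta). \tag{10}$$

*Step 2. A gap.* Suppose that (6) fails at $n=m$, and let $j$ be the largest index for which it fails. By (8), $j<N$. Let $k$ be the last index below $m$ with $\sigma_j(Z_k)\le\Lambda_j-g/2$. Then

$$\sigma_j(Z_m)-\sigma_j(Z_k)>g/2, \tag{11}$$

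and for $k\le n\le m$,

$$\sigma_j(Z_n)\ge\Lambda_j-g/2-O(\delta),\qquad \sigma_{j+1}(Z_n)\le\Lambda_j-g.$$

If a matrix is within $\epsilon$ of a symmetric matrix, its eigenvalues lie in the discs of radius $\epsilon$ about the symmetric one's. By continuity, each component of the union of these discs contains equally many eigenvalues of the two matrices. A component has diameter at most $2N\epsilon$.

It follows that $Z_n$ has $j$ large and $N-j$ small eigenvalues, separated in modulus. Let the columns of $V_n$ be an orthonormal basis of the real invariant subspace belonging to the small ones. Let the rows of $W_n$ be an orthonormal basis of its orthogonal complement. Then

$$Z_nV_n=V_nL_n,\qquad W_nZ_n=T_nW_n.$$

The blocks $L_n,T_n$ are themselves within $O(\delta)$ of symmetric matrices. Apply the same fact to them, and write $\tau_n$ for the least singular value of $T_n$. We get

$$\|L_n\|\le\Lambda_j-g+O(N\delta),\qquad \sigma_j(Z_n)-O(N\delta)\le\tau_n\le\sigma_j(Z_n). \tag{12}$$

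In particular $\tau_n\ge g$ and $\tau_{n+1}-\|L_n\|\ge g/4$.

*Step 3. A backward estimate.* For $k\le n\le m$ put $\phi_n=\|W_nu_n\|$. For $k\le n<m$ put

$$e_n=\rho_n\phi_{n+1}+2^{-n}N\delta.$$

By (5), $Z_ny_n=-(I-Z_{n+1})y_{n+1}$. Multiplication by $W_{n+1}$ gives

$$\|W_{n+1}Z_nu_n\|\le4\rho_n\phi_{n+1}.$$

By (9),

$$W_{n+1}u_n=T_{n+1}^{-1}W_{n+1}Z_{n+1}u_n=O(2^{-n}\delta/g).$$

Since $\rho_n\le Ng$, these estimates and (9) yield $W_{n+1}X_n=O(e_n)$.

Now argue as in Davis and Kahan (1970). The matrix $Y=W_{n+1}V_n$ satisfies

$$T_{n+1}Y-YL_n=W_{n+1}X_nV_n,$$

so $Y=O(e_n/g)$. The two invariant subspaces have equal dimension, so $\|W_nV_{n+1}\|=\|Y\|$. Consequently

$$\phi_n\le\|W_{n+1}u_n\|+\|Y\|\le\frac{C\rho_n}{g}\,\phi_{n+1}+2^{-n}. \tag{13}$$

Also

$$T_{n+1}W_{n+1}=(W_{n+1}W_n^T)T_nW_n+YV_n^TZ_n+W_{n+1}X_n,$$

and therefore

$$\tau_{n+1}\le\tau_n+O(Ne_n). \tag{14}$$

Use $x\le\frac12\exp(x^2)$ together with (10). If $C_2$ is large, any product of $l$ consecutive factors $C\rho_n/g$ is at most $\exp(CN^3-l/2)$. Iterating (13) down from $\phi_m\le1$ gives

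$$\phi_n\le2\exp(CN^3)\left(e^{-(m-n)/2}+2^{-n}\right). \tag{15}$$

*Step 4. The contradiction.* Let $l=C_1N^3$, with $C_1$ an integer. At most $2l$ indices in $[k,m)$ satisfy $n<l$ or $n\ge m-l$. For these we use (8). The other indices form an interval, on which we use (14) and (15), with (12) at its ends. Thus

$$\sigma_j(Z_m)-\sigma_j(Z_k)\le C(l+N^2)\delta+CN^2g\exp(CN^3-l/2).$$

Choose $C_1$ to make the second term at most $g/4$, and then $C_2$ to do the same for the first. This contradicts (11). Hence (6) holds for all $n$, and the stated bounds and convergence follow.

*Step 5. The rate.* Use (4) to make the symmetric part of $F'(x^*)$ equal to $I$. We still have $E_n=O(Ng)$. Take $\tan\alpha<\varepsilon\le Ng$. For large $n$, scale $s$ to unit length and put $P=I-ss^T$. Then $\|y-s\|\le\varepsilon$, $r=y-s+Es$ and $E_+s=s-y$.

By (3), $P(E_+-E)P$ has rank at most two and norm $O(\varepsilon^2+\|r\|^2)$. It follows that

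$$\begin{aligned}\|E_+\|_F^2&\le\|E\|_F^2-\|Es\|^2+O(Ng)(\varepsilon^2+\|r\|^2)+2\varepsilon^2\\&\le\|E\|_F^2-\tfrac14\|r\|^2+4\varepsilon^2 .\end{aligned}$$

The upper limit of the mean of $\|r\|^2$ is therefore at most $16\varepsilon^2$. Since $\|F_{n+1}\|/\|F_n\|\le2\|r\|$, the rate is at most $8\varepsilon$. Let $\varepsilon$ decrease to $\tan\alpha$. ∎

## 4. The BFGS method

For BFGS the admissible asymmetry does not depend on $N$, and $B_0$ need not be accurate. With no objective function at hand, we use the line search test of Matthies and Strang (1979):

$$t_n>0,\qquad |s_n^TF_{n+1}|\le\eta\,|s_n^TF_n|,\qquad 0\le\eta<1. \tag{16}$$

**4.1 Theorem.** *Let $F$ be continuously differentiable near a zero $x^*$, and let $F'(x^*)$ have angle at most $\alpha\in(0,\pi/2)$.*

*(a) If $\eta+4\sin^2\alpha<1$, there is a neighborhood $\Omega$ of $x^*$ with the following property. For every positive definite $B_0$ and all $x_0$ close enough to $x^*$, depending on $B_0$, BFGS steps satisfying (16) and $x_{n+1}\in\Omega$ always exist. Every choice of such steps converges to $x^*$ at a rate at most*

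$$\left[\eta^2+4(1+\eta)\sin^2\alpha\right]^{1/2}<1 .$$

*(b) If $\cos^4\alpha>0.7$, then for every positive definite $B_0$ and all $x_0$ close enough to $x^*$, BFGS with $t_n=1$ converges to $x^*$ at a rate at most*

$$\left[\tfrac73(\sec^4\alpha-1)\right]^{1/2}<1 .$$

*Proof:* We use the trace and determinant, as did Powell (1976) and Byrd and Nocedal (1989).

By (4), assume $x^*=0$ and $A=F'(0)=I+K$, with $K$ skew. Fix a small $\delta>0$ and a closed ball $\Omega$ about $0$ on which $F(x)-Ax$ has Lipschitz constant $\delta$. Compose this remainder with the nearest point projection onto $\Omega$. This extends $F$ from $\Omega$ to $\mathbb R^N$ with the same constant. We first treat the extension. It is strongly monotone, so (16) can be met and every $B_n$ is positive definite.

Put $u=s/\|s\|$ and $\varepsilon=(\tan\alpha+\delta)/(1-\delta)$. We can write

$$y/\|s\|=\gamma(u+k),\qquad Bu=\gamma a(u+w),$$

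where $k,w\perp u$, $|\gamma-1|\le\delta$ and $\|k\|\le\varepsilon$. Let $T=\|w\|$ and $\tau=t/a$. Then $F_n$ and $F_{n+1}$ are the same multiple of $u+w$ and $u+w-\tau(u+k)$ respectively. Hence

$$\frac{\|F_{n+1}\|^2}{\|F_n\|^2}\le\frac{(1-\tau)^2+(T+\tau\varepsilon)^2}{1+T^2}. \tag{17}$$

The BFGS formula gives

$$\operatorname{tr}B_+=\operatorname{tr}B-\gamma a(1+T^2)+\gamma(1+\|k\|^2),\qquad \det B_+=\frac{\det B}{a} .$$

The trace is positive and grows at most linearly, so the determinant grows at most polynomially. Let $\langle\cdot\rangle$ denote the mean over the first $n$ steps, and put $\vartheta=(1+\delta)/(1-\delta)$. Then

$$\langle a(1+T^2)\rangle\le\vartheta(1+\varepsilon^2)+o(1),\qquad \langle\log a\rangle\ge-o(1). \tag{18}$$

The terms $o(1)$ do not depend on $x_0$ or on the step lengths.

(a) Condition (16) says that $|1-\tau|\le\eta$. Put

$$X=\frac{1+T^2}{1+\varepsilon^2},\qquad \rho^2=\frac{\eta^2+(2+\eta)^2\varepsilon^2}{1+\varepsilon^2},\qquad \nu=\frac{2+\eta}{\rho^2}.$$

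As $\delta\to0$, $\rho$ tends to the rate claimed. Thus $\nu\ge1$ for small $\delta$. We have

$$(T+(1+\eta)\varepsilon)^2\le(2+\eta)\big(T^2+(1+\eta)\varepsilon^2\big).$$

This and Bernoulli's inequality bound the right side of (17) by

$$\rho^2\,\frac{1+\nu(X-1)}{X}\le\rho^2X^{\nu-1}.$$

By (18) and concavity, $\langle\log X\rangle\le\log\vartheta+o(1)$. The geometric mean of the ratios (17) is therefore at most $\rho^2\vartheta^{\nu-1}+o(1)$.

(b) Here $\tau=1/a$. We use

$$(aT+\varepsilon)^2\le(1+a)(aT^2+\varepsilon^2),\qquad (1-a)^2\le\tfrac43(1+a)(a-1-\log a).$$

For the second inequality, note that $a-1-\log a-3(a-1)^2/(2+4a)$ vanishes at $1$ and has derivative $(a-1)^3/[a(1+2a)^2]$. Thus (17) is at most

$$a^{-2}(1+a)\left[\tfrac43\big(a(1+T^2)-1-\log a\big)+\varepsilon^2\right].$$

Apply (18) to each of the three factors, using the inequality of the means for the last two. As $n\to\infty$ and then $\delta\to0$, the resulting bound on the geometric mean tends to

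$$(2+\tan^2\alpha)\cdot\tfrac73\tan^2\alpha=\tfrac73(\sec^4\alpha-1).$$

In both cases a sufficiently small $\delta$ gives $\|F_n\|\le C\rho_1^n\|F_0\|$, with $\rho_1<1$ and $C$ independent of $x_0$. Since $\|x_n\|\le\|F_n\|/(1-\delta)$, all iterates lie in $\Omega$ when $x_0$ is small. They are then iterates for the original $F$. Finally, apply the estimates to a tail of the sequence, where $\delta$ may be taken as small as we please. ∎

**4.2 Theorem.** *Let $N\ge2$, $0<\alpha<\pi/2$ and $t>0$. There are a linear $F$ of angle $\alpha$, a positive definite $B_0$, and nonzero starting points arbitrarily near $0$, for which BFGS with $t_n=t$ satisfies*

$$s_n^TF_{n+1}=(1-t)\,s_n^TF_n,\qquad \|F_{n+1}\|^2=\left[(t-1)^2+4t\sin^2\alpha\right]\|F_n\|^2$$

*for every $n$.*

*Proof:* It suffices to work in a plane and append an identity block. Put $\varepsilon=\tan\alpha$ and $d=\varepsilon^2+(1+\varepsilon^2)/t$. Take $F(x)=Ax$ with

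$$A=\begin{pmatrix}1&-\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&-\varepsilon\\-\varepsilon&d\end{pmatrix},\qquad F_0=\begin{pmatrix}-1\\ \varepsilon\end{pmatrix}.$$

Any multiple of $F_0$ will do equally well. We find

$$s_0=\begin{pmatrix}t\\0\end{pmatrix},\qquad F_1=\begin{pmatrix}t-1\\(t+1)\varepsilon\end{pmatrix},\qquad B_1=\begin{pmatrix}1&\varepsilon\\ \varepsilon&d\end{pmatrix},$$

which proves the assertion for $n=0$. Moreover

$$B_1^{-1}F_1=\frac1{1+\varepsilon^2}\begin{pmatrix}t-1-(t+1)\varepsilon^2\\2t\varepsilon\end{pmatrix}=A^{-T}F_1 .$$

Rotate the axes so that the first lies along $s_1$. This leaves $A$ unchanged. Since $B_1s_1=A^Ts_1$, the first column of $B_1$ becomes that of $B_0$. The traces agree, so the matrices agree, and $F_1$ becomes a multiple of $F_0$. The calculation now repeats. ∎

Taking $t=1+\eta$ shows that the rate in 4.1(a) is attained. If $\eta+4\sin^2\alpha\ge1$, reduce $\alpha$ until equality holds. Then $\|F_n\|$ is constant, so the condition in 4.1(a) is also necessary. For unit steps, 4.1(b) covers angles up to $23.8^\circ$, while $t=1$ in 4.2 gives failure from $30^\circ$ on.

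## 5. Convergence of order greater than one

A symmetric matrix cannot approach a nonsymmetric $A$. It can, however, make the iteration matrix $I-B^{-1}A$ nilpotent, and this turns out to be enough.

In this section $F$ is twice continuously differentiable near a zero $x^*$. The matrix $A=F'(x^*)$ is not symmetric, and $A+A^T$ is positive definite. We consider two cases.

(L) $F(x)=A(x-x^*)$.

(G) For some $w$, the vector $A^{-1}F''(x^*)(w,w)$ is not a multiple of $w$.

**5.1 Lemma.** *There is a symmetric positive definite $B_*$ for which $Q=I-B_*^{-1}A$ satisfies $Q^N=0\ne Q^{N-1}$. Let the unit vector $e$ span $\ker Q$. In case (G) we may also require*

$$A^{-1}F''(x^*)(e,e)\notin\operatorname{range}Q. \tag{19}$$

*Proof:* Make a change of variables (4) and factor $\hat A=T^TAT=LDU$, with $L$ and $U$ unit triangular. The diagonal matrix $D$ is positive. For $\hat B_*=LDL^T$, the matrix $\hat Q=I-L^{-T}U$ is strictly upper triangular. Its superdiagonal entries are $L_{j+1,j}-U_{j,j+1}$, and we need them all to be nonzero. In case (G) we also need the last component of $T^{-1}A^{-1}F''(x^*)(Te_1,Te_1)$ to be nonzero. These quantities are rational functions of $T$, so it suffices to make each nonzero separately.

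The $j$th superdiagonal entry is $(\Sigma_{21}-\Sigma_{12})/\Sigma_{11}$, where $\Sigma$ is the Schur complement after $j-1$ eliminations. Now $\Sigma^{-1}$ is a trailing block of $\hat A^{-1}$, of order at least two. A permutation makes this block, and hence $\Sigma$, nonsymmetric. A further permutation of the trailing variables gives $\Sigma_{21}\ne\Sigma_{12}$.

For the last quantity, take $w$ and $A^{-1}F''(x^*)(w,w)$ as the first and last columns of $T$. ∎

No such $B_*$ exists when $A$ is symmetric and $N\ge2$, for $Q$ is then diagonalizable. The behavior described next thus depends on the asymmetry.

**5.2 Theorem.** *Let $\lambda>1$ be the positive root of*

$$\lambda^{2N-1}=\lambda^2+3\lambda+1\quad\text{in case (L)},\qquad \lambda^{2N+1}=2\lambda+1\quad\text{in case (G)}.$$

*Among pairs $(x_0,B_0)$ with $B_0$ symmetric positive definite there is an open set, having $(x^*,B_*)$ in its closure, on which every regular method with $t_n=1$ is well defined, $x_n\to x^*$, the matrices converge, and*

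$$\lim_{n\to\infty}\frac{\log\|x_{n+1}-x^*\|}{\log\|x_n-x^*\|}=\lambda .$$

For $N=2$ the orders are $1+\sqrt2$ and $1.29\ldots$ respectively.

The proof represents residuals by power series which gain a factor $z$ every two steps. This pattern goes back to the termination theorem of Gay (1979) for single rank methods and to the recurrence of Wesseling and Sonneveld (1980). Here the representation changes at every update, and the change must be controlled.

*Proof:* Take $x^*=0$.

*Step 1. Coordinates.* Let $\Pi=I-ee^T$ and fix $c\notin\operatorname{range}(B_*Q)$. For $B$ near $B_*$ put

$$C(z)=A-(1-z)B,\qquad M(z)=C(z)\Pi+ce^T,\qquad \ell(z)^T=e^TM(z)^{-1}.$$

At $B=B_*$ we have $C(z)=B_*(zI-Q)$, and $M(0)$ is invertible. Hence $M(z)^{-1}$ is analytic and bounded on a fixed disc about $0$, uniformly for $B$ near $B_*$. By construction

$$\ell^Tc=1,\qquad \ell^TC=\chi e^T,\quad\text{where }\chi=\ell^TCe. \tag{20}$$

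A superscript $(j)$ will denote the coefficient of $z^j$, for $0\le j<N$.

At $B_*$, the row $e^T(zI-Q)^{-1}$ has a pole of order $N$. So (20) forces $\chi=O(z^N)$. The vectors $m_j=B_*\ell^{(j)}$ therefore satisfy

$$m_0\ne0,\qquad m_0^TQ=0,\qquad m_j^TQ=m_{j-1}^T.$$

They form a basis, and

$$m_0,\dots,m_{N-1-i}\ \text{ annihilate exactly }\ \ker Q^i. \tag{21}$$

The $\ell^{(j)}$ remain a uniformly well conditioned basis for $B$ near $B_*$. Let $\ell_n,C_n,M_n,\chi_n$ correspond to $B_n$, and set

$$U_n(z)=\ell_n(z)^TF_n,\qquad V_n(z)=\ell_n(z)^TF_{n+1}.$$

*Step 2. Recurrences.* Below, $O(\epsilon)$ may denote a function which is analytic on the disc and bounded there by a constant times $\epsilon$. By Cauchy's estimates, the $j$th coefficient of $O(\epsilon)U_n$ is $O(\epsilon\max_{i\le j}|U_n^{(i)}|)$. The sign $\asymp$ means equality up to bounded positive factors. Constants may depend on $F$ and $B_*$, but not on $n$.

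Suppose that $(x_n,B_n)$ is near $(0,B_*)$ and that $\rho_n=\|F_{n+1}\|/\|F_n\|$ is small. Then $y_n^Ts_n\asymp\|F_n\|^2$, $|\theta_n|\le3$, $\omega_n=O(\rho_n)$, and

$$p_n=(1-\omega_n)F_{n+1}+\omega_nF_n .$$

Put $\beta_n=\|p_n\|/\|F_n\|$, so that $\beta_n=O(\rho_n)$. By (3), the correction $\Delta_n=B_{n+1}-B_n$ has the form

$$\Delta_n=\frac{F_{n+1}v^T+F_nw^T}{\|F_n\|},\qquad v=O(1),\quad w=O(\beta_n).$$

From $\ell_{n+1}^TM_{n+1}=\ell_n^TM_n$ we get

$$\ell_{n+1}^T=\ell_n^T+(1-z)\,\ell_n^T\Delta_n\Pi M_{n+1}^{-1}. \tag{22}$$

Applying this to $F_{n+1}$ and to $y_n$ gives

$$U_{n+1}=(1+O(\rho_n))V_n+O(\rho_n\beta_n)U_n, \tag{23}$$

$$\ell_{n+1}^Ty_n=-(1+O(\rho_n))U_n+O(1)V_n .$$

Let $g_n=y_n-As_n$, which is $O(\|F_n\|^2)$. Equations (1) and (2) show that

$$C_ns_n=F_{n+1}-zF_n-g_n,\qquad C_{n+1}s_n=zy_n-g_n. \tag{24}$$

Put $\mu_n=e^Ts_{n+1}/e^Ts_n$; the denominator will be nonzero below. By (20), $\ell_{n+1}^TC_{n+1}$ annihilates $s_{n+1}-\mu_ns_n$. Therefore

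$$\begin{aligned}V_{n+1}={}&z\Big[U_{n+1}-\mu_n\big((1+O(\rho_n))U_n+O(1)V_n\big)\Big]\\&-\mu_n\ell_{n+1}^Tg_n+\ell_{n+1}^Tg_{n+1}.\end{aligned} \tag{25}$$

*Step 3. Dominant terms.* Define the decreasing sequence

$$\kappa_j=\frac{\lambda^{2N-1-2j}+1}{\lambda+1},\qquad -1\le j\le N-1 .$$

It satisfies $\kappa_{N-1}=1$ and $\lambda^2\kappa_j=\lambda-1+\kappa_{j-1}$. The equation for $\lambda$ says that $\kappa_{-1}=2$ in case (G), and that $\kappa_0=\lambda+2$ in case (L).

Call $(x_n,B_n)$ *graded at level $h$* if, for $0\le j<N$,

$$|U_n^{(j)}|=h^{\kappa_j\pm\epsilon},\qquad |V_n^{(j)}|=h^{\lambda\kappa_j\pm\epsilon}, \tag{26}$$

except that in case (L) we require $V_n^{(0)}=0$. Here $\pm\epsilon$ denotes an error of at most $\epsilon$ in the exponent. We fix $\epsilon$ so small that it does not disturb any of the finitely many strict inequalities between exponents used below.

Suppose (26) holds, with $h$ small and $(x_n,B_n)$ near $(0,B_*)$. Then

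$$\|F_n\|\asymp|U_n^{(N-1)}|,\qquad \|F_{n+1}\|\asymp|V_n^{(N-1)}|,$$

so $\rho_n$ has exponent $\lambda-1$. By (21), the directions of $F_n$ and $F_{n+1}$ are close to those of $\pm B_*e=\pm Ae$. The directions of $x_n,s_n,s_{n+1}$ are therefore close to $\pm e$. In particular $|\mu_n|\asymp|\omega_n|\asymp\rho_n$.

*Case (G).* In the $j$th coefficient of (23), the term $V_n^{(j)}$ dominates, because $\kappa_j<2$ implies $\lambda\kappa_j<2(\lambda-1)+\kappa_j$. Next,

$$g_n=-\tfrac12F''(0)(x_n,x_n)+o(\|x_n\|^2).$$

At $B_*$ we have $\ell^{(0)T}A=m_0^T$, and $m_0$ annihilates exactly the range of $Q$. So (19) gives $|\ell_{n+1}^{(0)T}g_n|\asymp\|F_n\|^2$. The last term of (25) is only $O(\rho_n^2\|F_n\|^2)$. Thus

$$|U_{n+1}^{(j)}|\asymp|V_n^{(j)}|\quad(j\ge0),\qquad |V_{n+1}^{(0)}|\asymp\rho_n\|F_n\|^2. \tag{27}$$

*Case (L).* Here $g_n=0$, so $V_{n+1}^{(0)}=0$. For $j\le N-2$ we have $\lambda\kappa_j>\lambda-1+\kappa_j$, and hence

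$$|\ell_n^{(j)T}p_n|\asymp\rho_n|U_n^{(j)}|.$$

Also $s_n^Tp_n=0$. The vectors $\ell_n^{(0)},\dots,\ell_n^{(N-2)},s_n/\|s_n\|$ form a uniformly well conditioned basis, by (21) and $e^TB_*e>0$. Consequently

$$\beta_n\asymp\rho_n\,|U_n^{(N-2)}|/|U_n^{(N-1)}|,$$

and $\rho_n\beta_n$ has exponent $(\lambda-1)(\lambda+2)=(\lambda-1)\kappa_0$. Moreover $p_n/\|p_n\|$ is close to a unit vector $p_*$ with $e^Tp_*=0$ and $B_*^{-1}p_*\in\ker Q^2$.

At $z=0$, formulae (3) and (22) give exactly

$$U_{n+1}^{(0)}=-(1-\theta_n\omega_n)\,U_n^{(0)}\,\frac{p_n^T\Pi M_{n+1}(0)^{-1}F_{n+1}}{y_n^Ts_n}.$$

At $B_*$, the vector $f=\Pi M(0)^{-1}B_*e$ satisfies $Qf=-e$. So $e$ and $f$ span $\ker Q^2$. Since $p_*^TB_*^{-1}p_*>0$ and $p_*^Te=0$, we must have $p_*^Tf\ne0$. The fraction above is therefore of size $\asymp\rho_n\beta_n$. For $j\ge1$, the term $V_n^{(j)}$ dominates in (23), since $\kappa_j<\kappa_0$. Thus

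$$|U_{n+1}^{(0)}|\asymp\rho_n\beta_n|U_n^{(0)}|,\qquad |U_{n+1}^{(j)}|\asymp|V_n^{(j)}|\quad(j\ge1). \tag{28}$$

*Both cases.* Consider the $j$th coefficient of (25), for $j\ge1$. The term $\mu_nU_n^{(j-1)}$ has exponent $\lambda-1+\kappa_{j-1}$. The term $U_{n+1}^{(j-1)}$ has exponent $\lambda\kappa_{j-1}$, which is larger because $\kappa_{j-1}>1$. The other bracketed terms are also smaller by a positive power of $h$. In case (G), the remaining terms have exponent at least $\lambda+1$, and $\kappa_{j-1}<2$. Hence

$$|V_{n+1}^{(j)}|\asymp\rho_n|U_n^{(j-1)}|\qquad(j\ge1). \tag{29}$$

*Step 4. The grading persists.* Let $\xi_n$ be the vector with components $u_j=-\log|U_n^{(j)}|$ and $v_j=-\log|V_n^{(j)}|$, omitting $v_0$ in case (L). Relations (27)–(29) say that

$$\xi_{n+1}=R\xi_n+O(1), \tag{30}$$

where $R$ is the linear map given by

$$u_j'=v_j,\qquad v_j'=v_{N-1}-u_{N-1}+u_{j-1}\qquad(j\ge1),$$

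together with

$$u_0'=v_0,\qquad v_0'=v_{N-1}+u_{N-1}\qquad\text{in case (G)},$$

$$u_0'=u_0+2v_{N-1}-3u_{N-1}+u_{N-2}\qquad\text{in case (L)}.$$

In the system $R\xi=\zeta\xi$, every equation but one determines a new unknown with coefficient $\pm1$. Elimination gives $v_j=\zeta u_j$ and $u_j=u_{N-1}(\zeta^{2N-1-2j}+1)/(\zeta+1)$. The remaining equation yields the characteristic polynomial, which is

$$\frac{\zeta^{2N+1}-2\zeta-1}{\zeta+1}\ \text{ in case (G)},\qquad (\zeta-1)\,\frac{\zeta^{2N-1}-\zeta^2-3\zeta-1}{\zeta+1}\ \text{ in case (L)}.$$

By Descartes' rule, $\lambda$ is a simple root. By the triangle inequality, every other root has smaller modulus. Thus $\lambda^{-n}R^n$ converges to a projection onto the eigenvector $\xi_*=(\kappa_j,\lambda\kappa_j)$.

Suppose that $\xi_1=\lambda\Theta\xi_*+O(1)$, with $\Theta$ large, and that $(x_1,B_1)$ is near $(0,B_*)$. As long as (30) holds, it gives

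$$\xi_n=\lambda^n(\Theta\xi_*+O(1)),$$

uniformly in $n$ and $\Theta$. This implies (26) at level $h_n=\exp(-\Theta\lambda^n)$. The total movement of $x_n$ and $B_n$ is $O(\sum h_n^{(\lambda-1)/2})$, which is small for large $\Theta$. The hypotheses of Step 3 are therefore maintained, and (30) holds for all $n$ by induction.

It follows that $x_n\to0$, that $B_n$ converges, and that $\lambda^{-n}\xi_n$ tends to a positive multiple of $\xi_*$. Since $\|x_n\|\asymp|U_n^{(N-1)}|$, the order is $\lambda$.

*Step 5. Initial data.* Put $k=B_*e$ and $B(w)=B_*+wk^T+kw^T$. We claim that

$$w\mapsto(\chi^{(0)},\dots,\chi^{(N-1)}) \tag{31}$$

is a local diffeomorphism at $w=0$, where its value is zero.

The vector $f(z)=e-\Pi M^{-1}Ce$ satisfies $e^Tf=1$ and $Cf=\chi c$. Also $f(0)=e$ at $B_*$. Differentiate $\chi=\ell^TCf$ and use (20). The derivative at $B_*$ in the direction $w$ is

$$-(1-z)\left[(\ell^Tw)(k^Tf)+(\ell^Tk)(w^Tf)\right].$$

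Here $k^Tf(0)>0$, and $\ell^Tk$ vanishes to order exactly $N-1$ by (21). If the derivative is $O(z^N)$, then $\ell^Tw=O(z^{N-1})$, so $w$ is a multiple of $k$. The two terms in brackets are then equal, which forces $w=0$. This proves the claim.

For small $w$ and $h$, take $B_0=B(w)$ and determine $x_0$ near $0$ by the conditions $U_0^{(j)}=h^{\kappa_j}$. Then $|e^Ts_0|\asymp h$. By (20) and (24),

$$\chi_0=\frac{V_0-zU_0-\ell_0^Tg_0}{e^Ts_0}.$$

On the right, replace each $V_0^{(j)}$ by its desired value $h^{\lambda\kappa_j}$, using $0$ for $j=0$ in case (L). The first $N$ coefficients are then continuous in $w$ and tend uniformly to zero with $h$. Inverting (31) and applying Brouwer's theorem, we find $w$, tending to zero with $h$, for which $V_0$ takes the desired values.

For these data $\xi_0=\Theta\xi_*$, with $\Theta=-\log h$. By Step 3, $\xi_1=\lambda\Theta\xi_*+O(1)$. By continuity this last relation holds for all sufficiently nearby $(x_0,B_0)$, uniformly for $|\theta_0|\le3$. In case (L), $V_1^{(0)}=0$ holds automatically by (25). Step 4 therefore applies on a whole neighborhood of the data. The union of these neighborhoods over small $h$ is the required open set. ∎

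## 6. Discussion

Symmetry of the Jacobian is needed neither for local convergence of the regular methods nor for superlinear convergence on an open set. Sections 4 and 5 also show how different two runs on the same problem can be. On the plane system $A=I+\varepsilon J$, with $\varepsilon=\tan\alpha>0$, BFGS with unit steps has a run whose residual norm is multiplied by exactly $2\sin\alpha$ at each step. It also has an open set of runs which converge with order $1+\sqrt2$, however large $\varepsilon$ is.

Several questions remain. We have no reason to think that the powers of $N$ in Theorem 3.1 are best possible. The critical angle for BFGS with unit steps is located only between $23.8^\circ$ and $30^\circ$. The open set in Theorem 5.2 may be enlarged to a cone in case (L), by homogeneity, but the construction gives a thin set. We make no claim about almost all starting points.

Finally, our results do not cover the first and last rows of Dennis's table, which include Powell's update and its dual. Powell's correction has a column along $s_n$, and this need not lie in the span of $F_n$ and $F_{n+1}$. Thus (9) is lost. Whether Powell's update tolerates a small asymmetry of the Jacobian is left open.
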